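\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\he}{\mathcal H}

\begin{document}

\title{A Short Proof of the Equivalence of Two Security Notions for
Unconditionally Secure Hierarchical Key Assignment Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A hierarchical key assignment scheme gives every class of a hierarchy a key,
together with private information from which that key and all lower keys can be
derived. Key indistinguishability (KI-security) asks that the classes not
entitled to a key learn nothing about it by pooling their private information.
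Strong key indistinguishability (SKI-security) asks for the same when the keys
of the classes above the target have also leaked. Cafaro, Civino and Masucci
proved that the two notions coincide in the unconditionally secure setting. We
give a one-paragraph proof of their theorem in the same model: a finite
hierarchy, discrete random variables, and arbitrarily distributed keys of finite
entropy. The key of a maximal class among those whose keys have leaked is
independent of the target key and the rest of the adversary's view taken
together, so it can be deleted from the view. The argument needs no topological
sorting, chain rule or sequence of games.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{ccess} control in an organization often follows a hierarchy.
Users are grouped into \emph{security classes}, and a class may read its own
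data and those of the classes below it. In a bank, for instance, a regional
office may read the records of its branches, while a branch may read neither the
records of that office nor those of another branch. A \emph{hierarchical key
assignment scheme} enforces such a policy by encryption. A trusted authority
hands each class a key and some private information, and the latter yields
every key that the class is entitled to use.

These schemes go back to Akl and Taylor~\cite{AT}; many later constructions are
classified in~\cite{CMW}. For computationally bounded adversaries, Atallah et
al.~\cite{ABFF} defined \emph{key indistinguishability} (KI-security), under
which a coalition of unauthorized classes learns nothing about a target key.
Since keys may leak through use, Freire, Paterson and Poettering~\cite{FPP}
introduced \emph{strong key indistinguishability} (SKI-security), where the
coalition also receives the keys of the classes above the target.

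In the \emph{unconditionally secure setting}, studied in~\cite{FM,DFM}, the
adversary is unbounded and the requirements are identities between entropies.
Cafaro, Civino and Masucci~\cite{CCM} proved that KI-security and SKI-security
are equivalent in this setting. They arrange the classes in a ``well ordered''
sequence obtained from two topological sorts. They then evaluate the joint
entropy of the leaked keys under three different conditionings, and return to
the target key through the symmetry of conditional mutual information. Their
main theorem rests on two lemmas, a corollary and an intermediate theorem, which
in turn use seven lemmas on entropy.

Castiglione, De Santis and Masucci~\cite{CDM} later proved the equivalence in
the computational setting; see also~\cite{CDMPC} on security notions for dynamic
hierarchies. As we recall it, the proof in~\cite{CDM} is a hybrid argument that
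treats the leaked keys one at a time along a topological ordering, with a
reduction to KI-security between adjacent games. That result concerns the
advantage of efficient adversaries, whereas the theorem of~\cite{CCM} is an
exact identity for arbitrary key distributions.

In this paper we give a short proof of the theorem of~\cite{CCM}, for every
finite hierarchy and all discrete schemes whose keys have finite entropy. The
last condition is implicit in~\cite{CCM}, and the theorem fails without it. Two
ideas come from the work above. Applying KI-security to a class \emph{higher}
than the target, whose key is then independent of the lower keys, is the idea
of~\cite[Lemma~3.1]{CCM}. Handling one leaked key at a time is the idea of a
hybrid argument, as in~\cite{CDM}. Our contribution is the simplification: we
show in one step that a maximal leaked key can be deleted without changing the
conditional distribution of the target key. Thus we never order the hierarchy,
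compute a joint entropy, or build an auxiliary experiment. From information
theory we use only that $\he(\mb A|\mb B)=0$ means functional dependence and
that $\he(\mb A|\mb B)=\he(\mb A)$ means independence. Both facts are proved in
the Appendix.

Section~\ref{model} sets out the model, Section~\ref{equivalence} contains the
proof, and Section~\ref{conclusions} concludes.

\section{Hierarchical Key Assignment Schemes}\label{model}

We use the model of~\cite{CCM}. A \emph{hierarchy} is a finite partially ordered
set $(V,\preceq)$ of classes, where $u\preceq v$ means that $v$ may read the
data of $u$. It carries the same information as the access graph used
in~\cite{CCM}. We write $u\prec v$ if $u\preceq v$ and $u\neq v$. For $u\in V$,
let
\[
F_u=\{v\in V: u\not\preceq v\},\qquad C_u=\{v\in V: u\prec v\}.
\]
Thus $F_u$ consists of the classes to which the data of $u$ are forbidden, and
$C_u$ of the classes strictly above $u$.

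The key and the private information of a class $u$ are discrete random variables
$\mb K_u$ and $\mb S_u$, all defined on one probability space. We denote Shannon
entropy by $\he$ and assume $\he(\mb K_u)<\infty$ for every $u$ (see
Remark~\ref{finite}). For $X\subseteq V$ we put $\mb S_X=(\mb S_v)_{v\in X}$ and
$\mb K_X=(\mb K_v)_{v\in X}$; the empty tuple is a constant.

\medskip\noindent
\textbf{Correctness Requirement:} \emph{A class can derive its own key and all
lower keys.} That is, whenever $u\preceq v$,
\[
\he(\mb K_u|\mb S_v)=0.
\]

\begin{defn}
A \emph{hierarchical key assignment scheme} for $(V,\preceq)$ is a family
$\Sigma=\{(\mb K_u,\mb S_u)\}_{u\in V}$ as above that meets the correctness
requirement.
\end{defn}

\noindent
\textbf{KI-Security Requirement:} \emph{The private information of unauthorized
classes reveals nothing about a key.} That is, for all $u\in V$ and
$X\subseteq F_u$,
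\[
\he(\mb K_u|\mb S_X)=\he(\mb K_u).
\]

\noindent
\textbf{SKI-Security Requirement:} \emph{This remains true when keys of higher
classes are disclosed.} That is, for all $u\in V$, $X\subseteq F_u$ and
$Y\subseteq C_u$,
\begin{equation}\label{ski}
\he(\mb K_u|\mb S_X,\mb K_Y)=\he(\mb K_u).
\end{equation}

\begin{defn}
A scheme is \emph{KI-secure}, respectively \emph{SKI-secure}, if it meets the
corresponding requirement.
\end{defn}

\section{Equivalence of SKI-security and KI-security}\label{equivalence}

Taking $Y=\emptyset$ in~\eqref{ski} shows that every SKI-secure scheme is
KI-secure. The converse is the main theorem of~\cite{CCM}, where it is
Theorem~3.3.

\begin{thm}\label{main}
Let $\Sigma$ be a hierarchical key assignment scheme for a finite hierarchy
$(V,\preceq)$, with discrete random variables and keys of finite entropy. If
$\Sigma$ is KI-secure, then it is SKI-secure.
\end{thm}

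\begin{IEEEproof}
Fix $u\in V$ and $X\subseteq F_u$. We prove~\eqref{ski} by induction on $|Y|$,
the case $Y=\emptyset$ being KI-security. Let $w$ be a maximal element of
$Y\neq\emptyset$, and put
\[
Y'=Y\setminus\{w\},\qquad Z=\{u\}\cup X\cup Y'.
\]
No $v\in Z$ satisfies $w\preceq v$: for $v=u$ because $u\prec w$, for $v\in X$
because $u\preceq v$ would follow, and for $v\in Y'$ because $w$ is maximal.
Hence $Z\subseteq F_w$, and KI-security for the class $w$ says that $\mb K_w$ is
independent of $\mb S_Z$ (Lemma~\ref{indep}). By correctness,
$(\mb K_u,\mb S_X,\mb K_{Y'})$ is a function of $\mb S_Z$ (Lemma~\ref{func}), so
$\mb K_w$ is independent of this triple. Therefore, for all values of positive
joint probability,
\begin{align*}
p(k_u|s_X,k_{Y'},k_w)
&=\frac{p(k_u,s_X,k_{Y'})\,p(k_w)}{p(s_X,k_{Y'})\,p(k_w)}\\
&=p(k_u|s_X,k_{Y'}).
\end{align*}
Thus $\he(\mb K_u|\mb S_X,\mb K_Y)=\he(\mb K_u|\mb S_X,\mb K_{Y'})$, which equals
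$\he(\mb K_u)$ by the induction hypothesis.
\end{IEEEproof}

\medskip
The independence of the keys, which~\cite{CCM} establishes on the way to the
equivalence (Lemma~3.1 and Theorem~3.1 there), now comes as a consequence.

\begin{coro}
Under the hypotheses of Theorem~\ref{main}, the keys of a KI-secure scheme are
mutually independent.
\end{coro}

\begin{IEEEproof}
By Theorem~\ref{main} and Lemma~\ref{indep}, each $\mb K_u$ is independent of
$(\mb S_{F_u},\mb K_{C_u})$. This pair determines all the other keys, because
$F_u\cup C_u=V\setminus\{u\}$. So each key is independent of the tuple of the
others, and the joint distribution factors.
\end{IEEEproof}

\begin{rem}\label{finite}
Assuming finite entropy loses nothing with respect to~\cite{CCM}, whose proof
subtracts entropies of keys and uses the criterion of Lemma~\ref{indep}. The
assumption holds whenever the key spaces are finite, and it cannot be dropped.
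Take two classes $u\prec w$, a fair bit $\mb B$, and an independent discrete
variable $\mb R$ of infinite entropy. Put $\mb K_u=\mb S_u=\mb B$ and
$\mb K_w=\mb S_w=(\mb B,\mb R)$. Correctness holds. So does the KI-security
requirement, since $F_u=\emptyset$, $F_w=\{u\}$ and
$\he(\mb K_w|\mb S_u)=\infty=\he(\mb K_w)$. However,
$\he(\mb K_u|\mb K_w)=0$ while $\he(\mb K_u)=1$.
\end{rem}

\section{Conclusions}\label{conclusions}

We have reproved the theorem of Cafaro, Civino and Masucci that KI-security and
SKI-security coincide in the unconditional setting, for finite hierarchies and
discrete schemes with keys of finite entropy. The reason is that the coalition,
the target class and the other classes whose keys have leaked are all
unauthorized for a maximal leaked key. Ordinary KI-security then makes that key
useless to the adversary, and the leaked keys can be removed one by one.

\appendices
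\section{}

For completeness we prove the two standard facts used above;
see~\cite[Ch.~2]{CT}. Let $\mb A$ and $\mb B$ be discrete random variables. With
logarithms in base~2 and sums over values of positive probability,
\begin{align*}
\he(\mb A)&=-\sum_{a}p(a)\log p(a),\\
\he(\mb A|\mb B)&=-\sum_{a,b}p(a,b)\log p(a|b).
\end{align*}

\begin{lemm}\label{func}
If $\he(\mb A|\mb B)=0$, then $\mb A$ is almost surely a function of $\mb B$.
\end{lemm}

\begin{IEEEproof}
Each term $-p(a,b)\log p(a|b)$ is nonnegative and so must vanish. Hence
$p(a|b)=1$ whenever $p(a,b)>0$.
\end{IEEEproof}

\begin{lemm}\label{indep}
If $\he(\mb A|\mb B)=\he(\mb A)<\infty$, then $\mb A$ and $\mb B$ are
independent.
\end{lemm}

\begin{IEEEproof}
Let $\mb T=p(\mb A)p(\mb B)/p(\mb A,\mb B)$. Then $\mathbb E\,\mb T\leq1$, and
Jensen's inequality gives
\[
0=\he(\mb A|\mb B)-\he(\mb A)=\mathbb E\log\mb T\leq\log\mathbb E\,\mb T\leq0.
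\]
Since the logarithm is strictly concave, $\mb T=1$ almost surely. Thus
$p(a,b)=p(a)p(b)$ whenever $p(a,b)>0$. These products already sum to~1, so the
identity holds for all $a$ and $b$.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{AT}
S.~G. Akl and P.~D. Taylor.
Cryptographic solution to a problem of access control in a hierarchy.
\emph{ACM Trans. Comput. Syst.}, 1(3):239--248, 1983.

\bibitem{ABFF}
M.~J. Atallah, M.~Blanton, N.~Fazio, and K.~B. Frikken.
Dynamic and efficient key management for access hierarchies.
\emph{ACM Trans. Inf. Syst. Secur.}, 12(3), 2009.

\bibitem{CCM}
M.~Cafaro, R.~Civino, and B.~Masucci.
On the equivalence of two security notions for hierarchical key assignment
schemes in the unconditional setting.
arXiv:1402.5371, 2014.

\bibitem{CDM}
A.~Castiglione, A.~De~Santis, and B.~Masucci.
Key indistinguishability versus strong key indistinguishability for hierarchical
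key assignment schemes.
\emph{IEEE Trans. Dependable Secure Comput.}, 2016.
Also Cryptology ePrint Archive, Paper 2014/752.

\bibitem{CDMPC}
A.~Castiglione, A.~De~Santis, B.~Masucci, F.~Palmieri, and A.~Castiglione.
On the relations between security notions in hierarchical key assignment schemes
for dynamic structures.
In \emph{Information Security and Privacy}. Springer, 2016.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{CMW}
J.~Crampton, K.~Martin, and P.~Wild.
On key assignment for hierarchical access control.
In \emph{Proc. 19th IEEE Computer Security Foundations Workshop}, pages 98--111,
2006.

\bibitem{DFM}
A.~De~Santis, A.~L. Ferrara, and B.~Masucci.
Unconditionally secure key assignment schemes.
\emph{Discrete Appl. Math.}, 154(2):234--252, 2006.

\bibitem{FM}
A.~L. Ferrara and B.~Masucci.
An information-theoretic approach to the access control problem.
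In \emph{Proc. ICTCS}, pages 342--354, 2003.

\bibitem{FPP}
E.~S.~V. Freire, K.~G. Paterson, and B.~Poettering.
Simple, efficient and strongly KI-secure hierarchical key assignment schemes.
In \emph{Proc. CT-RSA}, pages 101--114, 2013.

\end{thebibliography}
\end{document}
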